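# Minimax prediction error matrix for multivariate harmonic regression models with unknown frequencies and unknown VARMA errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the order of the smallest one-step-ahead prediction error matrix that can be guaranteed in a multivariate harmonic regression model with Gaussian VARMA errors. The frequencies need not be separated, the amplitudes and coefficient matrices are unbounded, and both lag polynomials may have unit roots. Let $k$ be the total order of the model and $\Sigma$ the innovation covariance matrix. We construct a predictor from $N$ observations that uses no knowledge of the model or of $k$, and whose prediction error matrix is at most $(1+Ck^2\log N/N)\Sigma$. The constant $C$ depends only on the dimension. The rate is optimal for $2\le k\le N^{1/2-\varepsilon}$, and periodic components in white noise are a least favourable case. We also show that choosing among least squares fits with the usual linear penalty loses a further factor equal to the number of periodic components.

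2020 *Mathematics Subject Classification.* 62M10, 62M20, 62C20.
*Key words and phrases.* Harmonic regression, prediction error matrix, minimax rate, information criterion, unit roots.

## 1 Introduction

Periodic components are often fitted to a time series in order to forecast it. A standard model for a $d$-dimensional series is

$$Y_t=\mu+\sum_{j=1}^r\{\alpha_j\cos(t\theta_j)+\beta_j\sin(t\theta_j)\}+X_t,\qquad A(L)X_t=B(L)U_t. \tag{1.1}$$

Here $L$ is the lag operator, $A$ and $B$ are matrix polynomials of degrees $p$ and $q$ with $A(0)=B(0)=I_d$, and the $U_t$ are independent $N(0,\Sigma)$ vectors. In applications all the parameters and orders are unknown.

For a fixed model, the frequencies can be estimated (Hannan (1973)) and their number can be selected consistently (Quinn (1989), Kavalieris and Hannan (1994), Sagawa et al. (2026)). At any given sample size, however, some components are too weak to detect, some are too close to resolve, and some cannot be told apart from peaks of the error spectrum. Misspecification is therefore unavoidable. Sagawa (2026) measured its effect on the prediction error matrix of a regression on $p$ lags, found a periodic term of order $1/p$, and proposed this as a starting point for an information criterion. This leads to the question studied here: how small a prediction error matrix can any method guarantee, and which criterion attains it?

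Earlier work treats parts of this question. Yamamoto (1976) and Ing and Wei (2005) studied prediction with estimated coefficients for a fixed stationary autoregression. Tsiamis and Pappas (2020), Ghai et al. (2020) and Rashidinejad et al. (2020) bounded the cumulative loss relative to the Kalman filter. Their constants depend on the system, and their filters are strictly stable or have real eigenvalues, which excludes the periodic part of (1.1). For sinusoids in white noise, Juditsky and Nemirovski (2009) and Ostrovskii et al. (2018) developed adaptive filters that need no frequency separation. Ostrovskii (2024) obtained the in-sample rate $r/N$ up to logarithms. Extrapolating an in-sample bound by an endpoint inequality (Erdélyi (2017), Zhang (2026)) multiplies it by $r^2$, which leads to $r^3/N$.

This paper makes two contributions. First, we find the minimax rate of the excess prediction error. It is $k^2\log N/N$ over a class of models of order $k$ that contains (1.1) with $k=2r+1+d\max(p,q)$. The bound is uniform, so all parameters may depend on $N$. Second, we show that the customary approach, a least squares fit selected with a fixed penalty per component, has worst-case excess error at least of order $r^3\log N/N$.

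We use the following notation. The letters $c,C$ denote positive constants depending only on $d$, and $\preceq$ is the Loewner order. For a trigonometric polynomial $F$ with scalar or $1\times d$ coefficients, $Fx$ is the series $F(L)x_t$. Its $L^2$, $L^1$ and supremum norms on the unit circle, with normalized measure, are $\|F\|$, $\|F\|_1$ and $\|F\|_\infty$. For a set $W$ of times, $\langle x,y\rangle_W$ and $\|x\|_W$ are the Euclidean inner product and norm over $W$. Finally, $\mathcal S_k$ is the set of real polynomials of degree at most $k$ that equal $1$ at $0$ and have no zeros in $|z|<1$.

Section 2 defines the model class and the predictor. Section 3 states the upper and lower bounds, and Section 4 treats linear penalties. The proofs are in the appendices.

## 2 Preliminary

We treat the periodic and stochastic parts of (1.1) together.

**Assumption 2.1.** There are $a,b\in\mathcal S_k$ and real $d\times d$ matrix polynomials $\Psi,\Phi$ of degree at most $k$, with $\Psi(0)=\Phi(0)=I_d$, such that

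$$a(L)Y_t=\Psi(L)U_t,\qquad \Phi(L)Y_t=b(L)U_t,\qquad t>k. \tag{2.1}$$

The vectors $U_{k+1},U_{k+2},\dots$ are i.i.d. $N(0,\Sigma)$ with $\Sigma$ nonsingular. They are independent of the initial values $(Y_t,U_t)_{1\le t\le k}$, which are otherwise arbitrary.

We write $\mathcal M_k$ for the class of such series, where $k\ge1$.

**Proposition 2.2.** *Suppose that $\det A$ and $\det B$ have no zeros in $|z|<1$, and that the initial values of the recursion in (1.1) are independent of the later innovations. Then $Y\in\mathcal M_k$ with $k=2r+1+d\max(p,q)$.*

Indeed, let $h(z)=(1-z)\prod_j(1-2z\cos\theta_j+z^2)$, and take $a=h\det A$, $\Psi=h\operatorname{adj}(A)B$, $b=h\det B$ and $\Phi=h\operatorname{adj}(B)A$. In particular, $X_t$ may be integrated, cointegrated or overdifferenced.

A predictor $\hat Y$ is a function of $Y_1,\dots,Y_N$. The vector $\mathcal E=Y_{N+1}-U_{N+1}-\hat Y$ is independent of $U_{N+1}$, so the prediction error matrix is

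$$\Sigma(\hat Y):=\mathbb E[(Y_{N+1}-\hat Y)(Y_{N+1}-\hat Y)^\top]=\Sigma+\mathbb E[\mathcal E\mathcal E^\top].$$

Since the amplitudes are unbounded, we need filters that remove the periodic components exactly. Let $dA$ be normalized area measure on the unit disc, and define the Besov seminorm

$$\|Q\|_*=\int|Q'(z)|\,d\nu(z),\qquad d\nu=(1-|z|^2)^{-1/2}dA.$$

**Lemma 2.3.** *Let $a\in\mathcal S_k$ and $m\ge400k^2$. There is a real polynomial $Q_{a,m}$ of degree at most $m$, divisible by $a$, such that*

$$Q_{a,m}(0)=1,\qquad \|Q_{a,m}\|_\infty\le6,\qquad \|Q_{a,m}-1\|\le\|Q_{a,m}\|_*\le Ck/\sqrt m .$$

See Appendix A. The order $k/\sqrt m$ for the $L^2$ norm is familiar (Erdélyi (2017), Ostrovskii (2024)). The lemma gives the same order for $\|\cdot\|_*$, which controls the effect of noise even when the filter is chosen from the data.

We now define the predictor. It involves a small constant $c_0$ and a large constant $\kappa$, both depending only on $d$. Put

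$$\ell=\log N,\qquad m=\lfloor c_0N\rfloor,\qquad n=\lfloor c_0N/\ell\rfloor,\qquad W=(N/4,N/2].$$

For a scalar series $x$, let

$$S(x)=\max\{\|Rx\|_W^2/N:\ R\text{ a polynomial},\ \deg R<3n,\ \|R\|=1\}.$$

This is the largest eigenvalue of a sample autocovariance matrix of order $3n$. For $1\le j\le\sqrt{n/400}$, fix a set $\mathcal B_j\subset\mathcal S_j$ of at most $N^{Cj^2}$ polynomials that is $N^{-j-1}$-dense in the supremum norm.

Steps 1 and 2 predict $v^\top Y_{N+1}$ for a given $v\ne0$.

*Step 1 (information criterion).* The candidates of order $j$ are the row polynomials

$$P=(Q_{\tilde b,n}/\tilde b)\,P_0,\qquad \tilde b\in\mathcal B_j,\quad \deg P_0\le j,\quad P_0(0)=v^\top,$$

with real coefficients. Let $\hat\sigma^2$ be the minimum of $S(PY)$ over the candidates of all orders. Choose $(\hat\jmath,\hat P)$ to minimize

$$\mathrm{IC}(j,P)=\|PY\|_W^2+\kappa\hat\sigma^2j^2\log N\qquad\text{subject to }S(PY)\le\kappa\hat\sigma^2, \tag{2.2}$$

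and put $Z=\hat PY$. Ties are broken measurably, using only the data up to time $N/2$.

*Step 2 (removal of the remaining periodic components).* Let $\mathcal Q$ be the set of real polynomials of degree at most $m$ with $Q(0)=1$ and $\|Q\|_\infty\le6$. With $\lambda=\kappa\hat\sigma\sqrt\ell$, define

$$\Delta(Q)=\max_{R\in\mathcal Q}\big\{|((R-1)QZ)_{N+1}|-\lambda\|R\|_*\big\}.$$

Let $\hat Q$ minimize the convex function $\Delta(Q)+\lambda\|Q\|_*$ over $\mathcal Q$, and put

$$\hat y(v)=((v^\top-\hat Q\hat P)Y)_{N+1}.$$

None of these quantities involves $Y_{N+1}$. Comparing filters through their products is an idea taken from Goldenshluger and Lepski (2011).

*Step 3 (standardization).* Regress $Y_t$ on $Y_{t-1},\dots,Y_{t-2n}$ over $t\in W$, and let $N\hat\Sigma$ be the matrix of residual sums of squares and products. Let $v_1,\dots,v_d$ be the columns of $\hat\Sigma^{-1/2}$. Apply Steps 1 and 2 to the sample $Y_{\lfloor N/2\rfloor+1},\dots,Y_N$, with its length in place of $N$, and put

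$$\hat Y^\circ=\hat\Sigma^{1/2}(\hat y(v_1),\dots,\hat y(v_d))^\top .$$

## 3 Minimax prediction error matrix

We begin with a lemma on sample autocovariance matrices. Let $\zeta_t$ be i.i.d. $N(0,I_d)$, and let $W'=(3N/8,N/2]$.

**Lemma 3.1.** *If $c_0$ is small enough, the following hold for all large $N$.*

*(i) Let $\Lambda\ge1$ be the smallest number such that*

$$N\|F\|^2/\Lambda\le\|F\zeta\|_{W'}^2\le\|F\zeta\|_W^2\le\Lambda N\|F\|^2$$

*for all row polynomials $F$ of degree less than $5n$. Then $\mathbb P(\Lambda>C)\le N^{-20}$ and $\mathbb E\Lambda^{10}\le C$.*

*(ii) Let $w$ be a fixed row polynomial with $\deg w<3m$ and $\|w\|=1$. Then*

$$\tau(w):=\sup_{\deg F<3m}\frac{N|\langle F,w\rangle|^2}{\|F\zeta\|_{W'}^2}\qquad\text{satisfies}\qquad \mathbb E\,\tau(w)^{20}\le C.$$

See Appendix B. In (ii) the number of lags is proportional to $N$, and the smallest eigenvalue then tends to zero (Onatski and Kargin (2024)). The lemma shows that the inverse matrix is still bounded in moments in each fixed direction.

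Our main result is the following.

**Theorem 3.2.** *There are constants $c_0,\kappa,c,C$, depending only on $d$, such that for $N\ge2$, every $k$ with $k^2\log N\le cN$ and every $Y\in\mathcal M_k$,*

$$\Sigma\preceq\Sigma(\hat Y^\circ)\preceq\Big(1+C\,\frac{k^2\log N}{N}\Big)\Sigma .$$

See Appendix C. The next theorem shows that this rate is already unavoidable when the errors are white noise with a known covariance matrix.

**Theorem 3.3.** *Let $N\ge6$ and $1\le r\le N/3$, and fix $\Sigma$ and $v\ne0$. For every predictor $\hat Y$ there is a model (1.1) with $\mu=0$, $X_t=U_t$ and at most $r$ periodic components for which*

$$v^\top\Sigma(\hat Y)v\ge\Big\{1+\frac{r^2}{4N}\log\Big(1+\frac N{6r^2}\Big)\Big\}v^\top\Sigma v .$$

See Appendix D. The argument is the standard one for linear functionals of sparse vectors (Cai and Low (2004), Collier et al. (2017)). The models in Theorem 3.3 belong to $\mathcal M_{2r}$, so the two theorems give the following.

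**Corollary 3.4.** *Fix $\varepsilon>0$. For large $N$ and $2\le k\le N^{1/2-\varepsilon}$,*

$$\inf_{\hat Y}\ \sup_{Y\in\mathcal M_k}\ \operatorname{tr}\{\Sigma^{-1}\Sigma(\hat Y)-I_d\}\ \asymp\ \frac{k^2\log N}{N},$$

*with constants depending only on $d$ and $\varepsilon$. The predictor $\hat Y^\circ$ attains this rate for all these $k$ simultaneously.*

Thus the minimax excess error in (1.1) has order $r^2\log N/N$ whenever $p+q=O(r)$ and $1\le r\le N^{1/2-\varepsilon}$. Knowing $r$ and the law of the errors would improve only the constant. The same is true of knowing that all frequencies lie on the Fourier grid.

## 4 Criteria with a linear penalty

We compare Theorem 3.2 with the usual procedure in the simplest case: $d=1$, $\mu=0$ and i.i.d. $N(0,1)$ errors. Let $\mathrm{RSS}_j$ be the infimum of the residual sum of squares over sums of $j$ sinusoids. The procedure minimizes $\mathrm{RSS}_j+\gamma_Nj$ over $0\le j\le r_{\max}$, where $r_{\max}\ge1$, and extrapolates the selected fit.

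We require that a slightly smaller penalty would not usually overfit pure noise. That is, for some $\eta\in(0,1)$ and in the absence of periodic components,

$$\mathbb P\{\mathrm{RSS}_0-\mathrm{RSS}_j\le(1-\eta)^2\gamma_Nj\ \text{ for all }j\le r_{\max}\}\ge1/2. \tag{4.1}$$

The gains at the Fourier frequencies are independent $\chi^2_2$ variables, so (4.1) forces $\gamma_N\ge\log N$ for large $N$.

**Proposition 4.1.** *Assume (4.1), and let $1\le r\le c\sqrt N$. There is a mean with at most $r$ periodic components for which this procedure has*

$$\Sigma(\hat Y)\ge1+c\,\eta^2r^3\gamma_N/N .$$

See Appendix E. The example consists of $r$ nearby frequencies that nearly cancel until the last $N/r^2$ observations. Their total energy is too small to pay the penalty, but their sum at time $N+1$ is large.

## 5 Conclusion

The excess prediction error matrix has minimax order $(k^2\log N/N)\Sigma$ over $\mathcal M_k$, with no separation, amplitude or stability margin conditions. The criterion (2.2), followed by a convex correction at the forecast origin, attains this order without knowledge of $k$.

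Some limitations remain. The innovations are Gaussian, and the constants are not optimized. Step 1 is an exhaustive search, and we do not claim that it is computationally efficient. When $k=N^{1/2-o(1)}$, the logarithms in the upper and lower bounds differ.

## Appendix A. Proof of Lemma 2.3

For $Q=\sum_{u=0}^mQ_uz^u$ and $x\in\mathbb C^m$, integration in polar coordinates gives

$$\sum_{u=1}^mQ_ux_u=\int Q'J_x\,d\nu,\qquad J_x(z)=(1-|z|^2)^{1/2}\sum_{u=1}^mx_u\bar z^{\,u-1}. \tag{A.1}$$

Since $|J_x(z)|\le|x|$, it follows that $\|Q-Q(0)\|\le\|Q\|_*$.

For the other claims we build a rational filter and then convert it to a polynomial. If $a=1$, take $Q=1$. Otherwise we may assume $a(z)=\prod_{j=1}^k(1-z_jz)$ with $0<|z_j|\le1$. Put

$$\xi_j=\bar z_j/|z_j|,\qquad h=\lfloor m/2\rfloor,\qquad \delta=100/h,$$

so that $\delta k^2\le1/2$.

**(I) A rational filter.** Let $l_j$ be the largest integer $l$ such that the closed disc with centre $\xi_j$ and radius $\delta l^{3/2}$ contains at least $l$ of the points $\xi_1,\dots,\xi_k$. From these $k$ discs select disjoint ones greedily, in decreasing order of radius, and call their index set $I$. Then $\sum_{i\in I}l_i\le k$, and each $j$ has an index $i=i(j)\in I$ with

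$$l_j\le l_i,\qquad |\xi_j-\xi_i|\le2\delta l_i^{3/2}.$$

For $0<|w|\le1$ and $0<y\le1/2$, let

$$\beta_{w,y}(z)=\frac{1-wz}{1-(1-y)wz}.$$

With $\xi=\bar w/|w|$, we have on the closed unit disc

$$|\beta_{w,y}|\le\frac2{2-y}\le e^y,\qquad |\beta_{w,y}'|\le\frac{y}{|1-(1-y)wz|^2},\qquad |1-(1-y)wz|\ge\max\Big(y,\frac{|z-\xi|}2\Big). \tag{A.2}$$

Put $y_j=\delta l_j$, $\mu_i=\delta l_i^2$, $\beta_j=\beta_{z_j,y_j}$ and $\gamma_i=\beta_{\bar\xi_i,\mu_i}$. Define

$$\tilde Q=\prod_{j=1}^k\beta_j\prod_{i\in I}\gamma_i .$$

Since $\sum y_j+\sum\mu_i\le1$, every subproduct is bounded by $e$. Hence

$$|\tilde Q'|\le e\sum_{i\in I}|\gamma_i'|+e\sum_j|\gamma_{i(j)}\beta_j'| .$$

For $|\xi|=1$ we have $\nu\{|z-\xi|\le t\}\le Ct^{3/2}$. Summing over dyadic annuli gives

$$\int\frac{d\nu}{\max(y,|z-\xi|)^2}\le\frac C{\sqrt y},\qquad \int\frac{\min(1,|z-\xi|/\mu)}{|z-\xi|^2}\,d\nu\le\frac C{\sqrt\mu}.$$

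Thus $\|\gamma_i\|_*\le Cl_i\sqrt\delta$. For $i=i(j)$, (A.2) also gives

$$|\gamma_i(z)|\le\min(2,|z-\xi_i|/\mu_i)\le2l_i^{-1/2}+2\min(1,|z-\xi_j|/\mu_i).$$

Therefore $\int|\gamma_i\beta_j'|\,d\nu\le C(\sqrt{y_j/l_i}+y_j/\sqrt{\mu_i})\le C\sqrt\delta$. Adding up, $\|\tilde Q\|_*\le Ck\sqrt\delta$.

**(II) The poles.** Write the denominator of $\tilde Q$ as $\tilde a(z)=\prod_u(1-w_uz)$. It has at most $2k$ factors. By (A.2), for $|z|=1$,

$$\sum_u\frac{1-|w_u|^2}{|1-w_uz|^2}\le\sum_u\frac2{|1-w_uz|}\le8\sum_{j=1}^k\frac1{\max(\delta l_j,|z-\xi_j|)}.$$

Order the $\xi_j$ by their distance from $z$. Let $s$ be the largest index with $|z-\xi_s|\le\delta s^{3/2}/2$, or $s=0$ if there is none.

The first $s$ points lie within $\delta s^{3/2}$ of one another. They therefore have $l_j\ge s$, and they contribute at most $1/\delta$ to the last sum. The others contribute at most $(2/\delta)\sum_jj^{-3/2}$. Hence

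$$\sum_u\frac{1-|w_u|^2}{|1-w_uz|^2}\le\frac{50}\delta=\frac h2. \tag{A.3}$$

**(III) Conversion to a polynomial.** Let $V$ be the space of functions $f=P/\tilde a=\sum_{t\ge0}f_tz^t$ with $\deg P<\deg\tilde a$. It is invariant under the shift $(f_t)\mapsto(f_{t+1})$.

Write $f=\mathsf Bg$, where $\mathsf B=\prod_u(z-\bar w_u)/(1-w_uz)$. The function $g=P/\prod_u(z-\bar w_u)$ has only negative Fourier frequencies. On the circle $|\mathsf B|=1$, and the derivative of $\arg\mathsf B$ is the left side of (A.3). Hence, with $z=e^{\mathrm i\omega}$,

$$\sum_tt|f_t|^2=\langle-\mathrm i\partial_\omega f,f\rangle\le\tfrac h2\|f\|^2+\langle-\mathrm i\partial_\omega g,g\rangle\le\tfrac h2\|f\|^2 .$$

It follows that $\sum_{t\ge h}|f_t|^2\le\sum_{t<h}|f_t|^2$. So there is an $h\times h$ matrix $\Pi$, of norm at most $1$ and rank at most $2k$, that maps $(f_0,\dots,f_{h-1})$ to $(f_h,\dots,f_{2h-1})$ for all $f\in V$.

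We average $\Pi$ along its diagonals, as Ostrovskii (2024) does for a projection:

$$\rho(z)=\frac1h\sum_{u,v=0}^{h-1}\Pi_{uv}z^{h+u-v}.$$

Then $\rho(0)=0$, $\deg\rho<2h$ and $\|\rho\|_\infty\le1$. The singular value decomposition of $\Pi$ gives $\|\rho\|_1\le2k/h$. By shift invariance, $(1-\rho)f$ is a polynomial for every $f\in V$. Taking $f=1/\tilde a$ shows that $\tilde a$ divides $1-\rho$.

By the inequalities of Bernstein and Cauchy, the mean of $|\rho'|$ on $|z|=t<1$ is at most $\min\{2h,(1-t^2)^{-1}\}\|\rho\|_1$. Hence $\|\rho\|_*\le Ck/\sqrt h$.

Now $Q=\tilde Q(1-\rho)$ is a polynomial of degree less than $2h$, divisible by $a$, with $Q(0)=1$. It satisfies $\|Q\|_\infty\le2e<6$ and

$$\|Q\|_*\le2\|\tilde Q\|_*+e\|\rho\|_*\le Ck/\sqrt m .$$

Replacing its coefficients by their real parts preserves these properties. □

## Appendix B. Proof of Lemma 3.1

**Proof of (ii).** We write convolution with $\zeta$ as a random block diagonal matrix plus a small independent perturbation. We then invert it by the path expansion of Aizenman and Molchanov (1993).

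Let $M=9m$, and let $T$ be a large integer constant. For $j\in\mathbb Z/M\mathbb Z$, put $\omega_j=2\pi j/M$ and $\langle j\rangle=1+\operatorname{dist}(j,M\mathbb Z)$.

Take a group of $2d$ disjoint intervals in $W'$, each relabelled as $[-2M,(T+2)M)$. Use the values of $\zeta/\sqrt2$ on them as real and imaginary parts of the columns of $d\times d$ matrices $\Xi_t$. These matrices have independent standard complex Gaussian entries. Put $u=F\Xi$.

Let $\varphi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[0,T+1]$ and to $0$ outside $(-1,T+2)$, with derivative bounds independent of $T$. Define

$$\hat u_j=(TM)^{-1/2}\sum_t\varphi(t/M)u_te^{\mathrm it\omega_j}.$$

By Parseval's identity, $\sum_j|\hat u_j|^2\le4\|F\zeta\|_{W'}^2$.

Multiply $x\mapsto\varphi(t/M+x)$ by a fixed smooth function that equals $1$ on $[0,1/3]$ and is supported in $(-1/3,2/3)$. Expand the product in a Fourier series and reduce the indices modulo $M$. This gives

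$$\varphi\Big(\frac{t+s}M\Big)=\sum_{l\in\mathbb Z/M\mathbb Z}c_l(t)e^{\mathrm is\omega_l}\quad(s=0,\dots,3m-1),\qquad |c_l(t)|\le C\langle l\rangle^{-4}.$$

The left side equals $1$ when $0\le t<TM$. Writing $f_j=F(e^{\mathrm i\omega_j})$, we obtain

$$\hat u_j=f_jV_j+\sum_if_iE_{ij},$$

where, with $\partial=[-2M,0)\cup[TM,(T+2)M)$,

$$V_j=\frac1{\sqrt{TM}}\sum_{0\le t<TM}\Xi_te^{\mathrm it\omega_j},\qquad E_{ij}=\frac1{\sqrt{TM}}\sum_{t\in\partial}c_{i-j}(t)\,\Xi_te^{\mathrm it\omega_j}.$$

The $V_j$ are independent standard complex Gaussian matrices, and they are independent of $E$.

We need two estimates. First, for every fixed matrix $K$,

$$\mathbb E\|(V_j+K)^{-1}\|_{\rm op}\le C_2:=d\sqrt\pi .$$

Indeed, the norm of each row of the inverse is the reciprocal of the distance from one column to the span of the others. Given the other columns, this distance is $|g+z|$ with $g$ standard complex Gaussian and $z$ fixed, and $\mathbb E|g+z|^{-1}\le\sqrt\pi$.

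Second, put $\eta_{ij}=\sqrt T\langle i-j\rangle^3E_{ij}$. By Parseval's identity, the linear map $(\Xi_t)_{t\in\partial}\mapsto(\eta_{ij})_{i,j}$ has squared norm at most $4\sum_l\langle l\rangle^6\max_t|c_l(t)|^2\le C$. So the entries of all the $\eta_{ij}$ form a Gaussian vector with covariance at most $CI$. For any $s$ distinct pairs $(i,j)$,

$$\mathbb E\prod\|\eta_{ij}\|_{\rm F}\le\mathbb E\Big(\frac1s\sum\|\eta_{ij}\|_{\rm F}^2\Big)^{s/2}\le C^s, \tag{B.1}$$

where $C$ does not depend on $T$.

Let $G$ be the inverse of the block matrix $\operatorname{diag}(V_j)+E$. Let $G^{(j)}$ be the inverse after block row and column $j$ are deleted. All such inverses exist almost surely. The block inversion formula shows that $G_{jj}=(V_j+K)^{-1}$ with $K$ independent of $V_j$, and that

$$G_{ij}=-\sum_{l\ne j}G^{(j)}_{il}E_{lj}G_{jj},\qquad i\ne j.$$

Integrate over $V_j$ and repeat the argument for $G^{(j)}$. This gives

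$$\mathbb E[\|G_{ij}\|_{\rm op}\mid E]\le\sum_{s\ge0}C_2^{s+1}\sum\ \prod_{l=1}^s\|E_{j_lj_{l-1}}\|_{\rm op},$$

where the inner sum is over paths $j=j_0,\dots,j_s=i$ with distinct vertices.

Put $X_j=\sum_i\langle i-j\rangle\|G_{ij}\|_{\rm op}$. Along any path, $\langle i-j\rangle\le\prod_l\langle j_l-j_{l-1}\rangle$. By (B.1), for $T$ large enough,

$$\mathbb EX_j\le C_2\sum_{s\ge0}\Big(CT^{-1/2}\sum_l\langle l\rangle^{-2}\Big)^s\le2C_2 .$$

From $f_j=\sum_i\hat u_iG_{ij}$ we get $|f_j|^2\le X_j^2\sum_i\langle i-j\rangle^{-2}|\hat u_i|^2$. Consequently

$$\sum_j|f_j|^2X_j^{-2}\le C\|F\zeta\|_{W'}^2\qquad\text{for all }F\text{ with }\deg F<3m. \tag{B.2}$$

If $c_0$ is small, $W'$ contains 41 disjoint groups of intervals. Replace $X_j$ by its minimum over the groups. Then (B.2) persists with a larger constant, and $\mathbb P(X_j>x)\le(2C_2/x)^{41}$. Hence $\mathbb EX_j^{40}\le C$.

By (B.2) and the Cauchy–Schwarz inequality,

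$$\tau(w)\le\frac CM\sum_jX_j^2|w(e^{\mathrm i\omega_j})|^2 .$$

The weights $|w(e^{\mathrm i\omega_j})|^2/M$ sum to one, so Jensen's inequality proves (ii).

**Proof of (i).** Put $n'=5n$ and divide time into consecutive blocks of length $n'$. For one block, let $\mathsf T$ be the matrix that maps the coefficients of $F$ to the values of $F\zeta$, and let $\Gamma=\mathsf T^\top\mathsf T/n'$. The matrices belonging to alternate blocks are independent.

Write $\mathsf T=\sum_ug_u\mathsf T_u$ with independent standard Gaussian $g_u$. Then $\sum\mathsf T_u^\top\mathsf T_u=n'I$ and $\sum\mathsf T_u\mathsf T_u^\top=dn'I$. Thus $\mathbb E\Gamma=I$, and Wick's formula gives $\mathbb E\Gamma^2\preceq(1+2d)I$; the crossing term is bounded by the Cauchy–Schwarz inequality.

With $\theta=1/(1+2d)$, it follows that $\mathbb Ee^{-\theta\Gamma}\preceq(1-\theta/2)I$. Take $J\ge cN/n$ alternate blocks in $W'$. Repeated use of the Golden–Thompson inequality, as in Ahlswede and Winter (2002), gives

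$$\mathbb P\Big\{\lambda_{\min}\Big(\sum\Gamma\Big)\le\frac J4\Big\}\le e^{\theta J/4}\,\mathbb E\operatorname{tr}e^{-\theta\sum\Gamma}\le dn'e^{-\theta J/4}.$$

For the upper bound, $F\zeta$ on a block is part of a circular convolution of length $2n'$. Let $\hat\zeta_{bj}$ be the unitary discrete Fourier transform of the $2n'$ noise values attached to block $b$. Then

$$\|F\zeta\|_W^2\le2n'\|F\|^2\max_j\sum_b|\hat\zeta_{bj}|^2,$$

where $b$ runs over the blocks meeting $W$. Apply a chi-square tail bound to the even and odd blocks separately. The maximum is then at most $CN/n$, except with probability $Cne^{-cN/n}$.

Since $N/n\ge\ell/c_0$, a small $c_0$ gives $\mathbb P(\Lambda>C)\le N^{-20}$. Finally, $\Lambda\le1+\sum_w\tau(w)+\sum_{t\le N}|\zeta_t|^2$, where $w$ runs over an orthonormal basis. So $\mathbb E\Lambda^{20}\le CN^{20}$, and the Cauchy–Schwarz inequality gives $\mathbb E\Lambda^{10}\le C$. □

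## Appendix C. Proof of Theorem 3.2

We first analyse Steps 1 and 2 for a sample of length $N$ and a fixed $v$. Taking $c$ small ensures that $N$ is large, $400k^2\le n$ and $6n\le m\le N/100$. We condition on the initial values and rescale so that $v^\top\Sigma v=1$. Put

$$\zeta_t=\Sigma^{-1/2}U_t,\qquad s=v^\top\Sigma^{1/2},\qquad \epsilon_t=s\zeta_t .$$

For a row polynomial $P$ with $P(0)=v^\top$ and $\deg P\le2n$, define

$$H_P=P\Psi\Sigma^{1/2}/a,\qquad G_P=H_P-s,\qquad e_P=PY-\epsilon .$$

The polynomials $aH_P$ and $aG_P$ have degree less than $3n$. If $D$ is a multiple of $a$ with $\deg D\le3m$, then (2.1) gives

$$DPY=(DH_P)\zeta,\qquad De_P=(DG_P)\zeta\qquad\text{at times }t>N/4. \tag{C.1}$$

For such $D$ and any series $x$, we also have $\|Dx\|_{W'}\le\|D\|_\infty\|x\|_W$. We write $\hat H,\hat G,\hat e$ for the quantities belonging to $\hat P$.

The proof uses three lemmas. The first bounds the in-sample error of Step 1.

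**Lemma C.1.** *We have $1/(36\Lambda)\le\hat\sigma^2\le C\Lambda$ and $S(Z)+S(\hat e)\le C\Lambda$. If $\kappa$ is large, there is an event $\Omega$, determined by the noise up to time $N/2$, with $\mathbb P(\Omega^c)\le CN^{-20}$, on which*

$$\Lambda\le C,\qquad \|\hat e\|_W^2\le Ck^2\ell .$$

*Proof.* Apply (C.1) with $D=Q_{a,n}$. Since $(DH_P)(0)=s$, Lemma 3.1(i) gives

$$S(PY)\ge\|PY\|_W^2/N\ge1/(36\Lambda)\qquad\text{for every }P. \tag{C.2}$$

Choose $\tilde b\in\mathcal B_k$ within $N^{-k-1}$ of $b$, and put $P^*=(Q_{\tilde b,n}/\tilde b)\,v^\top\Phi$. Then $P^*Y=Q^\circ\epsilon$ with $Q^\circ=Q_{\tilde b,n}b/\tilde b$.

The polynomial $Q_{\tilde b,n}/\tilde b$ has degree at most $n$ and is bounded by $6n^k$ on $|z|=1-1/n$. It is therefore bounded by $24n^k$ on the unit circle, and $\|Q^\circ-Q_{\tilde b,n}\|_\infty\le24/N$. By Lemmas 2.3 and 3.1(i),

$$S(P^*Y)\le C\Lambda,\qquad \|e_{P^*}\|_W^2\le C\Lambda k^2\ell . \tag{C.3}$$

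Together with $S(\epsilon)\le\Lambda$ and the constraint in (2.2), this proves the first assertion.

Next we bound $\langle e_P,\epsilon\rangle_W$ uniformly. Let $\xi$ be the vector obtained by stacking $1,\zeta_{k+1},\dots,\zeta_{\lfloor N/2\rfloor}$. On $W$ we can write $e_P=\mathsf A_P\xi$, where the matrix $\mathsf A_P$ is nonrandom and affine in $P$. Apart from the first column, its entries are zeros and Taylor coefficients of $G_P$.

Suppose that $\Lambda\le C$, $|\xi|^2\le dN$ and $\|e_P\|_W\le N$. Then (C.1) with $D=a$ gives $\|aG_P\|^2\le C4^kN$. The first $N$ Taylor coefficients of $1/a$ are bounded by $N^k$. Thus all columns of $\mathsf A_P$ but the first have norm at most $N^{Ck}$. The equation $e_P=\mathsf A_P\xi$ then bounds the first column too, so $\|\mathsf A_P\|_{\rm F}\le N^{Ck}$.

For each $j$ and each member of $\mathcal B_j$, the candidate matrices form an affine space of dimension at most $dj$. Those of norm at most $N^{Ck}$ have a $1/N$-net of size at most $N^{Cjk}$. For each point of the net, $e_P$ is predictable because $G_P(0)=0$. Hence

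$$\mathbb E\exp\{\pm\tfrac14\langle e_P,\epsilon\rangle_W-\tfrac1{32}\|e_P\|_W^2\}=1 .$$

Apply Markov's inequality and a union bound over $j$, $\mathcal B_j$ and the nets. We obtain an event $\Omega$ of the stated probability, on which $\Lambda\le C$, $|\xi|^2\le dN$ and

$$2|\langle e_P,\epsilon\rangle_W|\le\tfrac12\|e_P\|_W^2+C_1(j^2+k^2)\ell$$

for every candidate of every order $j$ with $\|e_P\|_W\le N$. Neither $\Omega$ nor $C_1$ depends on $\kappa$. Both $\hat P$ and $P^*$ satisfy $\|e_P\|_W\le N$ on $\Omega$.

By (C.2) and (C.3), we can choose $\kappa$ so that $\kappa\hat\sigma^2\ge\max\{C_1,S(P^*Y)\}$ on $\Omega$. Then $P^*$ is feasible in (2.2), and

$$\tfrac12\|\hat e\|_W^2-C_1k^2\ell\le\mathrm{IC}(\hat\jmath,\hat P)-\|\epsilon\|_W^2\le\mathrm{IC}(k,P^*)-\|\epsilon\|_W^2\le Ck^2\ell .\qquad\square$$

The function $\hat H$ may have poles on the unit circle, so a small in-sample error does not by itself control later errors. The second lemma describes what remains once these poles are removed.

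**Lemma C.2.** *Put $Q^*=Q_{a,m}$ and $F=Q^*\hat H$. There are a random variable $\Theta\ge\Lambda$ with $\mathbb E\Theta^{10}\le C$, and a decomposition $F=F_1+F_2$ into trigonometric polynomials of degree at most $2m$, such that*

$$\|F_1\|_\infty^2\le180\kappa\Lambda\hat\sigma^2,\qquad \|F_2\|^2\le C\Theta^2\frac kn,\qquad \|F-s\|^2\le C\Lambda\frac{\|\hat e\|_W^2}N+C\Theta^2\frac{k^2}n .$$

*They are determined by the noise up to time $N/2$.*

*Proof.* We use the Christoffel function, as in Ostrovskii (2024). For $h>k$, let $(q_u)$ be an orthonormal basis of the multiples of $a$ of degree less than $h$. By the Fejér–Riesz theorem applied to $\sum|q_u/a|^2$, there is such a multiple $D_h$ with $|D_h|^2=h^{-1}\sum|q_u|^2$ on the circle. It satisfies

$$|D_h|\le1,\qquad \big\|1-|D_h|^2\big\|_1\le k/h .$$

Put $D=D_{2m}$ and $\psi=1-|D_n|^2$. Every multiple $q$ of $a$ of degree less than $2m$ satisfies $|q(z_0)|^2\le2m|D(z_0)|^2\|q\|^2$ for $|z_0|=1$. If $Q$ is a multiple of $a$ of degree at most $m$, the choice $q=Q\sum_{u<m}(\bar z_0z)^u$ gives $|Q|\le\sqrt2\|Q\|_\infty|D|$ on the circle. In particular,

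$$|D_n|\le\sqrt2\,|D|,\qquad |Q^*|\le6\sqrt2\,|D| . \tag{C.4}$$

*(I) Reduction to $O(k)$ fixed directions.* Let $\mathcal G$ be the space of row functions $G$ for which $aG$ is a polynomial of degree less than $6n$. The polynomials in $\mathcal G$ have codimension at most $dk$. On them the quadratic form $\int\psi|G|^2$ has trace at most $6dk$, so at most $12dk$ of its eigenvalues exceed $1/2$. Hence there is a subspace $\mathcal G_0\subset\mathcal G$, of codimension at most $13dk$, on which

$$\|DG\|\le\|G\|\le\sqrt2\|D_nG\| .$$

Let $\mathcal K$ be the orthogonal complement of $D\mathcal G_0$ in $D\mathcal G$, and let $\Pi$ be the projection onto $\mathcal K$. For $G\in\mathcal G$, write $G=G_0+G_1$ with $G_0\in\mathcal G_0$ and $DG_1=\Pi DG$. By (C.4),

$$\|DG\|\le\sqrt2\|D_nG\|+\sqrt2\|D_nG_1\|+\|DG_1\|\le\sqrt2\|D_nG\|+3\|\Pi DG\| . \tag{C.5}$$

The space $\mathcal K$ is nonrandom and has dimension at most $13dk$. Put $\Theta=\Lambda+k^{-1}\sum_w\tau(w)$, where $w$ runs over an orthonormal basis of $\mathcal K$. Lemma 3.1 gives $\mathbb E\Theta^{10}\le C$.

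*(II) Averaging over shifts.* Let $(x,G)$ be either $(Z,\hat H)$ or $(\hat e,\hat G)$. Let $R$ be a scalar polynomial with $\deg R<2n$ and $\|R\|_\infty\le1$. If $g$ is a scalar polynomial with $\deg g<n$ and $\|g\|=1$, then (C.1) gives

$$|\langle gDRG,w\rangle|^2\le\frac{\tau(w)}N\|gDRx\|_{W'}^2\le\frac{\tau(w)}N\|gRx\|_W^2\le\tau(w)S(x).$$

Maximizing over $g$ and summing over $w$ yields

$$\sum_{u<n}\|\Pi(z^uDRG)\|^2\le k\Theta S(x).$$

Now apply (C.5) to each $z^uRG$, square, and average over $u$. We obtain

$$\|DRG\|^2\le4\|D_nRG\|^2+18\,\Theta S(x)\,k/n . \tag{C.6}$$

*(III) The three bounds.* For $|z_0|=1$, let $R_0=\sum_{u<n}(\bar z_0z)^u$. The polynomial $R_0D_n\hat H$ has degree less than $5n$, so

$$n^2|(D_n\hat H)(z_0)|^2\le5n\|R_0D_n\hat H\|^2\le5n\Lambda\|R_0Z\|_W^2/N\le5n^2\Lambda S(Z).$$

Thus $\|D_n\hat H\|_\infty^2\le5\kappa\Lambda\hat\sigma^2$. Put $F_1=|D_n|^2F$ and $F_2=\psi F$. The bound on $F_1$ follows at once.

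For $F_2$, use (C.4) and (C.6) with $R=z^n\psi$ and $G=\hat H$, noting that $\|\psi\|^2\le k/n$.

Finally, $F-s=Q^*\hat G+(Q^*-1)s$. For the first term, use (C.4) and (C.6) with $R=1$ and $G=\hat G$, together with $\|D_n\hat G\|^2\le\Lambda\|\hat e\|_W^2/N$. The second term is bounded by Lemma 2.3. □

**Lemma C.3.** *The error $\mathcal E_v=v^\top Y_{N+1}-\epsilon_{N+1}-\hat y(v)$ satisfies $\mathbb E\mathcal E_v^2\le Ck^2\ell/N$.*

*Proof.* By (C.1),

$$\mathcal E_v=((\hat Q-Q^*)Z)_{N+1}+((F-s)\zeta)_{N+1}.$$

We have $\hat Q-Q^*=(\hat Q-1)Q^*-(Q^*-1)\hat Q$. So the first term is bounded in absolute value by $\Delta(Q^*)+\lambda\|\hat Q\|_*+\Delta(\hat Q)+\lambda\|Q^*\|_*$. By the definition of $\hat Q$,

$$|\mathcal E_v|\le2\Delta(Q^*)+2\lambda\|Q^*\|_*+|((F-s)\zeta)_{N+1}| . \tag{C.7}$$

Condition on the noise up to time $N/2$. For $i=1,2$, put $x^{(i)}_u=(F_i\zeta)_{N+1-u}$, $1\le u\le m$. These are centred Gaussian variables, since they involve only later noise. Let $J_i$ be the function attached to $x^{(i)}$ in (A.1). For $R\in\mathcal Q$,

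$$((R-1)Q^*Z)_{N+1}=\int R'(J_1+J_2)\,d\nu .$$

For every $z$ we have $\mathbb E|J_1(z)|^2\le\|F_1\|_\infty^2$. Also $|J_1(z)-J_1(z')|\le CN^2|z-z'|^{1/2}\max_u|x^{(1)}_u|$. A union bound over an $N^{-6}$-net of the disc therefore gives

$$\sup|J_1|\le C\|F_1\|_\infty\sqrt\ell$$

with conditional probability at least $1-N^{-20}$.

On $\Omega$ the right side is at most $C\sqrt\kappa\,\hat\sigma\sqrt\ell$, with $C$ independent of $\kappa$. For large $\kappa$ this is at most $\lambda/2$. So the event $\Omega'=\Omega\cap\{\sup|J_1|\le\lambda/2\}$ has probability at least $1-CN^{-20}$.

For $J_2$, use $|J_2|\le\lambda/2+|J_2|^2/(2\lambda)$ and the Schwarz–Pick bound $|R'(z)|\le6/(1-|z|^2)$. On $\Omega'$ this gives

$$\Delta(Q^*)\le\frac3\lambda\int\frac{|J_2|^2}{1-|z|^2}\,d\nu\le\frac C\lambda\sum_{u=1}^mu^{-1/2}|x_u^{(2)}|^2 .$$

The conditional second moment of the right side is at most $Cm\|F_2\|^4/\lambda^2$. On $\Omega$ we have $\lambda^2\asymp\ell$. By (C.7) and Lemmas 2.3, C.1 and C.2,

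$$\mathbb E[\mathcal E_v^2;\Omega']\le C\Big(\frac{mk^2}{n^2\ell}+\frac{k^2\ell}m+\frac{k^2}n\Big)\le C\frac{k^2\ell}N .$$

On the whole sample space we have $\|F\|\le C\Theta$, $\lambda\|Q^*\|_*\le C\Theta$ and

$$\Delta(Q^*)^2\le49\sum_{u=1}^m|(F\zeta)_{N+1-u}|^2 .$$

Hence (C.7) gives $\mathbb E\mathcal E_v^4\le CN^2$. By the Cauchy–Schwarz inequality, the complement of $\Omega'$ contributes at most $CN^{-9}$. □

*Proof of Theorem 3.2.* The quantity $Nv^\top\hat\Sigma v$ is the minimum of $\|PY\|_W^2$ over $P(0)=v^\top$ and $\deg P\le2n$. Since $\Lambda$ does not depend on $v$, (C.2) and (C.3) give

$$\Sigma/(36\Lambda)\preceq\hat\Sigma\preceq C\Lambda\Sigma .$$

Therefore $\mathcal E^\top\Sigma^{-1}\mathcal E\le C\Lambda\sum_i(v_i^\top\mathcal E)^2$ and $v_i^\top\Sigma v_i\le36\Lambda$.

Given the past up to time $\lfloor N/2\rfloor$, the quantities $\Lambda$ and $v_i$ are fixed, and the remaining series belongs to $\mathcal M_k$. Applying Lemma C.3 to it gives

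$$\mathbb E[\mathcal E^\top\Sigma^{-1}\mathcal E]\le C\,\mathbb E[\Lambda^2]\,\frac{k^2\ell}N\le C\frac{k^2\ell}N .$$

This bounds the trace of $\Sigma^{-1/2}\mathbb E[\mathcal E\mathcal E^\top]\Sigma^{-1/2}$, and hence its largest eigenvalue. □

## Appendix D. Proof of Theorem 3.3

Assume $v^\top\Sigma v=1$. The sequences $\phi_j(t)=\sqrt{2/N}\cos\{2\pi j(t-1)/N\}$, $1\le j<N/2$, are orthonormal on $\{1,\dots,N\}$. Each equals $\sqrt{2/N}$ at $t=N+1$.

Take $r$ disjoint sets of these indices, all of the same size $g\ge N/(6r)$. Form $J$ by choosing one index uniformly and independently from each set. Put $\tau^2=\log(1+g/r)$, and compare the model $Y_t=U_t$ with the mixture of the models

$$Y_t=\tau\,\Sigma v\sum_{j\in J}\phi_j(t)+U_t .$$

Let $J'$ be an independent copy of $J$. Under the first model, the likelihood ratio of $Y_1,\dots,Y_N$ has second moment

$$\mathbb E\,e^{\tau^2|J\cap J'|}=\Big(1+\frac{e^{\tau^2}-1}g\Big)^r\le e .$$

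Let $\mathcal R$ be the largest value of $v^\top\Sigma(\hat Y)v-1$ among these models. By the Cauchy–Schwarz inequality, the mean of $v^\top\hat Y$ under the mixture is at most $\sqrt{e\mathcal R}$ in absolute value. It is also within $\sqrt{\mathcal R}$ of $\tau r\sqrt{2/N}$. Hence

$$\mathcal R\ge\frac{2r^2\tau^2}{(1+\sqrt e)^2N}\ge\frac{r^2\tau^2}{4N}.\qquad\square$$

## Appendix E. Proof of Proposition 4.1

In this appendix, norms of series are taken over $\{1,\dots,N\}$. Let $q=\lceil r/2\rceil$, and define a polynomial $\phi$ of degree $2(q-1)\le r-1$ by

$$\phi(\sin^2\alpha)=\Big(\frac{\sin q\alpha}{q\sin\alpha}\Big)^4 .$$

Then $\phi(0)=1$, and $0\le\phi(y)\le\min\{1,(q^2y)^{-2}\}$ on $[0,1]$. Put

$$f_t=\cos(x_t)\,\phi(\sin x_t),\qquad x_t=\frac{\pi(N+1-t)}{2N}.$$

This is a sum of at most $r$ sinusoids, with no constant term. It satisfies $f_{N+1}=1$ and

$$\|f\|^2\le\sum_{t=1}^N|f_t|\le8N/r^2 .$$

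Let $V$ be the span of the sines and cosines at any $j\ge1$ frequencies, and let $\Pi_V$ be the projection onto $V$.

Suppose first that $j\le r$. Every $g\in V$ is annihilated by a polynomial $a\in\mathcal S_{2j}$, and hence by $Q_{a,\lfloor N/2\rfloor}$. Lemma 2.3, applied forwards and backwards in time, gives $\max_{t\le N}|g_t|\le Cj\|g\|/\sqrt N$. Therefore

$$\|\Pi_Vf\|\le\frac{Cj\sqrt N}{r^2}\le C\Big(\frac{jN}{r^3}\Big)^{1/2}.$$

For $j>r$, the last bound follows from $\|f\|^2\le8N/r^2$.

Take the mean $\alpha f$ with $\alpha^2=c\eta^2r^3\gamma_N/N$. For small $c$, we have $\|\Pi_V(\alpha f)\|\le(\eta/2)\sqrt{\gamma_Nj}$ for all $j$ and $V$. Suppose the noise satisfies the event in (4.1). Then for all $1\le j\le r_{\max}$,

$$(\mathrm{RSS}_0-\mathrm{RSS}_j)^{1/2}=\sup_V\|\Pi_VY\|\le(1-\eta/2)\sqrt{\gamma_Nj}.$$

So with probability at least $1/2$ the criterion selects no component and predicts $0$. The mean of $Y_{N+1}$ is $\alpha$, and hence $\Sigma(\hat Y)\ge1+\alpha^2/2$. □
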